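# A HELLY-TYPE CHARACTERIZATION OF THE REGIONS OF STABILITY IN INPUT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

*Summary.* We characterize all regions of stability of a convex model at a feasible input, without a constraint qualification. If a perturbation raises the dimension of the feasible set by $r$, then stability is decided by the consistency of subsystems of at most $r+1$ constraints on $r$-dimensional cross-sections. The two regions of Huang and Zlobec are special cases. The number $r+1$ is best possible, and subsystems of this size also determine the rate of lower semicontinuity, with a sharp constant. For linear models with $m$ constraints whose coefficients are integer polynomials in one input, we obtain a test consisting of at most $m^{r+1}$ linear programs. The exponent is optimal under the strong exponential time hypothesis, and for unrestricted $r$ the problem is coNP-complete.

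*Keywords:* Region of stability, point-to-set mapping, lower semicontinuity, minimal index set of active constraints, Helly's theorem, computational complexity.

## 1. INTRODUCTION

We study the *convex model*

$$(P,\theta)\qquad \operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le 0,\quad i\in\mathscr P=\{1,\dots,m\},\quad\theta\in I .$$

The functions $f^i:\mathbb R^n\times\mathbb R^p\to\mathbb R$ are continuous, and convex in $x$. The input $\theta$ ranges over a convex set $I\subset\mathbb R^p$. For $J\subset\mathscr P$ let

$$F_J(\theta)=\{x: f^i(x,\theta)\le0,\ i\in J\},$$

so that $F(\theta)=F_{\mathscr P}(\theta)$ is the feasible set. Throughout, $\theta^*\in I$ is fixed and $F(\theta^*)\ne\emptyset$.

1.1. **Definition.** *A set $S\subset I$ containing $\theta^*$ is a region of stability at $\theta^*$ if $F$ is lower semicontinuous at $\theta^*$ relative to $S$, i.e., if for every $x\in F(\theta^*)$*

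$$\operatorname{dist}(x,F(\theta))\to0\quad\text{as }\theta\to\theta^*,\ \theta\in S .$$

These are the regions considered in [9, 19]. They are exactly the sets on which, near $\theta^*$, optimal solutions exist and the optimal value is continuous at $\theta^*$ for every *realistic* objective, i.e., one whose optimal set at $\theta^*$ is nonempty and bounded. Indeed, take a closed ball containing that optimal set in its interior. On a region of stability, the minimizers over the part of $F(\theta)$ in the ball cluster only at optimal points. They are therefore eventually interior to the ball, and so are global minimizers. For the converse use the objectives $\|x-\bar x\|$, $\bar x\in F(\theta^*)$.

As in [9], we write

$$\mathscr P^=(\theta)=\{i: f^i(\cdot,\theta)=0\text{ on }F(\theta)\},\qquad \mathscr P^<(\theta)=\mathscr P\setminus\mathscr P^=(\theta),$$

$$F^=(\theta)=\{x: f^i(x,\theta)=0,\ i\in\mathscr P^=(\theta)\}.$$

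We also need the set of *released* constraints and the *dimension jump*,

$$\mathscr Q(\theta)=\mathscr P^=(\theta^*)\setminus\mathscr P^=(\theta),\qquad r(\theta)=\max\{0,\ \dim F(\theta)-\dim F(\theta^*)\}.$$

Huang and Zlobec [9] studied the sets

$$R_4(\theta^*)=\{\theta\in I: F(\theta^*)\subset F_{\mathscr Q(\theta)}(\theta)\},\qquad Z(\theta^*)=\{\theta: F(\theta^*)\subset F^=(\theta)\}\cap R_4(\theta^*).$$

They proved that $Z(\theta^*)$ is a region of stability [9, Theorem 2.1]. They proved the same for $R_4(\theta^*)$ when $F^=$ is lower semicontinuous at $\theta^*$ and $F(\theta^*)$ has interior points [9, Theorem 2.4]. Other regions appear in [17, 19].

Further sufficient conditions for lower semicontinuity assume that a rank or a dimension is constant [2, 5, 12], or that positive linear dependences of gradients persist as linear dependences [13]. For linear inequality systems with freely perturbed data, stability amounts to Slater's condition [15]. Limits of linear programs with one parameter are described in [1, 14] under regularity conditions of Slater type. For a prescribed model these conditions are not necessary for stability.

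In Section 2 we give a condition that is both necessary and sufficient for every convex model. It examines only $r(\theta)+1$ released constraints at a time, however large $n$ and $m$ are. In Section 3 we show that this number cannot be lowered. In Section 4 we estimate the distance from points of $F(\theta^*)$ to $F(\theta)$ by subsystems of the same size. For linear models depending polynomially on one input, the condition becomes a finite test in Section 5, and its complexity is determined in Section 6. In Section 7 we recover the earlier regions and show that no countable list of regions can be complete in general.

Our main tool is Helly's theorem: finitely many convex subsets of a $k$-dimensional flat have a common point if every $k+1$ or fewer of them do. The closest geometric precedent known to us is the theorem of De Santis [6], where $n-k+1$ convex sets at a time decide whether an intersection contains a $k$-flat. Here the sets need not contain any flat. They only approximate a given, possibly bounded, convex set.

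The following facts are standard (see, e.g., [19]).

1.2. **Lemma.** (i) *If $x\in\operatorname{rel\,int}F(\theta)$, then $f^i(x,\theta)<0$ for $i\in\mathscr P^<(\theta)$.*

(ii) *$F^=(\theta)=F_{\mathscr P^=(\theta)}(\theta)$. This set is closed and convex, contains $F(\theta)$, and has the same affine hull as $F(\theta)$.*

Proof. A convex function that is nonpositive on a convex set and vanishes at a relative interior point vanishes on the whole set. This gives (i).

If $F(\theta)=\emptyset$, all the sets in (ii) are empty. Otherwise take $x$ as in (i) and $y\in F_{\mathscr P^=(\theta)}(\theta)$. Then $x+t(y-x)\in F(\theta)$ for small $t>0$. Hence $y\in\operatorname{aff}F(\theta)$, and for $i\in\mathscr P^=(\theta)$

$$0=f^i(x+t(y-x),\theta)\le t f^i(y,\theta)\le0 .\qquad ■$$

## 2. ALL REGIONS OF STABILITY

Let $A=\operatorname{aff}F(\theta^*)$, let $L$ be the subspace parallel to $A$, and put $d=\dim A$, $c=n-d$. Thus $r(\theta)\le c$. Denote by $\pi$ the orthogonal projection onto $A$ and by $B$ the closed unit ball of $\mathbb R^n$.

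Fix any compact convex neighbourhood $U$ of the origin in $L^\perp$, for instance $B\cap L^\perp$. The *cross-section* at $x\in A$ is

$$D(x,\theta)=F^=(\theta)\cap(x+U).$$

Let $X(\theta)$ be the set of those $x\in A$ that pass the following test.

> **(T)** For every $J\subset\mathscr Q(\theta)$ with $0\le\operatorname{card}J\le r(\theta)+1$, there is a $y\in D(x,\theta)$ such that $f^i(y,\theta)\le0$, $i\in J$.

The point $y$ may depend on $J$, and it is not required to approach $x$ as $\theta\to\theta^*$. The set $X(\theta)$ is convex, being the intersection of the sets $\pi\big(F^=(\theta)\cap F_J(\theta)\cap(A+U)\big)$.

For $t\ge0$ put

$$K_t=\{x\in\operatorname{rel\,int}F(\theta^*):\ t\|x\|\le1,\ A\cap(x+tB)\subset F(\theta^*)\}.$$

As $t\downarrow0$, these sets increase to $K_0=\operatorname{rel\,int}F(\theta^*)$. A *gauge* is a function $\gamma:I\to[0,\infty)$ such that $\gamma(\theta)\to0=\gamma(\theta^*)$ as $\theta\to\theta^*$. Each gauge defines a set

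$$Y_\gamma(\theta^*)=\{\theta\in I: K_{\gamma(\theta)}\subset X(\theta)\}.$$

For $\gamma\equiv0$ we write simply $Y(\theta^*)$.

2.1. **Theorem.** *Let $(P,\theta)$ be a convex model with $F(\theta^*)\neq\emptyset$, and let $\theta^*\in S\subset I$. The following statements are equivalent.*

(i) *$S$ is a region of stability at $\theta^*$.*

(ii) *Each $x\in\operatorname{rel\,int}F(\theta^*)$ passes the test* (T) *for all $\theta\in S$ in some neighbourhood of $\theta^*$, which may depend on $x$.*

(iii) *$S\cap N(\theta^*)\subset Y_\gamma(\theta^*)$ for some gauge $\gamma$ and some neighbourhood $N(\theta^*)$ of $\theta^*$.*

*In particular, every $Y_\gamma(\theta^*)$ is a region of stability, and $Z(\theta^*)\subset Y(\theta^*)$.*

The proof uses the case $x=x^0$ of the next lemma. The general case is needed in Section 4.

2.2. **Lemma.** *Let $K\subset A$ be compact and convex, with $x^0\in K$ and $A\cap(x^0+\rho B)\subset K$. Let $C$ be a closed convex set such that $\operatorname{dist}(x,C)\le\varepsilon<\rho$ for all $x\in K$. Then, for every $x\in K$, the set $C$ meets*

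$$E_x=\{x+t(x-x^0)+w:\ t\in\mathbb R,\ w\in L^\perp,\ \rho^2t^2+\|w\|^2\le\varepsilon^2\}.$$

*In particular, $C$ meets $x^0+(\varepsilon B\cap L^\perp)$.*

Proof. Translate so that $x^0=0$. If $C$ misses the compact convex set $E_x$, then there is a vector $v=a+b$, with $a\in L$ and $b\in L^\perp$, such that

$$\sup_{y\in C}v^{T}y<\min_{y\in E_x}v^{T}y=\psi(a^{T}x),\qquad\text{where }\ \psi(s)=s-\varepsilon\sqrt{s^2/\rho^2+\|b\|^2}. \tag{2.1}$$

The function $\psi$ is increasing, because $\varepsilon<\rho$. Let $s=\max_{y\in K}a^{T}y$. Then $s\ge a^{T}x$ and $s\ge\rho\|a\|$. A point of $K$ at which this maximum is attained lies within $\varepsilon$ of $C$. Therefore

$$\sup_{y\in C}v^{T}y\ \ge\ s-\varepsilon\sqrt{\|a\|^2+\|b\|^2}\ \ge\ \psi(s)\ \ge\ \psi(a^{T}x),$$

which contradicts (2.1). ■

Proof of Theorem 2.1. All limits are taken as $\theta\to\theta^*$, $\theta\in S$.

(i) ⇒ (ii). Let $x\in\operatorname{rel\,int}F(\theta^*)$, and choose $\rho>0$ with $K=A\cap(x+\rho B)\subset F(\theta^*)$. The functions $\operatorname{dist}(\cdot,F(\theta))$ are Lipschitz with constant 1 and tend to zero pointwise on $K$. Hence their maximum $\varepsilon(\theta)$ over $K$ tends to zero. By Lemma 2.2, $F(\theta)$ eventually meets

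$$x+(\varepsilon(\theta)B\cap L^\perp)\subset x+U .$$

A point of this intersection solves all the systems in (T).

(ii) ⇒ (i). Choose $d+1$ affinely independent points in $\operatorname{rel\,int}F(\theta^*)$. Eventually all of them lie in $X(\theta)$, hence in $\pi F^=(\theta)$. So $\pi$ maps $\operatorname{aff}F^=(\theta)=\operatorname{aff}F(\theta)$ onto $A$, and consequently

$$\dim\{y\in\operatorname{aff}F(\theta):\pi y=x\}=r(\theta)\qquad\text{for every }x\in A. \tag{2.2}$$

Fix $x\in\operatorname{rel\,int}F(\theta^*)$. By (2.2), the convex sets

$$D(x,\theta)\cap F_{\{i\}}(\theta),\qquad i\in\mathscr Q(\theta),$$

lie in a flat of dimension $r(\theta)$. For $\theta$ close to $\theta^*$, the test and Helly's theorem give a point $y(\theta)\in D(x,\theta)$ that satisfies all released constraints. (If there are none, use $J=\emptyset$.) Since also $y(\theta)\in F^=(\theta)$, we have

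$$f^i(y(\theta),\theta)\le0,\qquad i\in\mathscr P^=(\theta^*). \tag{2.3}$$

The points $y(\theta)$ stay in the compact set $x+U$. By (2.3) and Lemma 1.2(ii), each of their cluster points belongs to $F^=(\theta^*)\subset A$. But $A\cap(x+U)=\{x\}$, so $y(\theta)\to x$.

Lemma 1.2(i) and continuity now show that eventually $f^i(y(\theta),\theta)<0$ for $i\in\mathscr P^<(\theta^*)$. Together with (2.3), this gives $y(\theta)\in F(\theta)$. Thus $\operatorname{dist}(x,F(\theta))\to0$ on a dense subset of $F(\theta^*)$, and hence on all of it.

(ii) ⇒ (iii). For $t>0$ the set $K_t$ is a compact subset of $\operatorname{rel\,int}F(\theta^*)$. It therefore lies in the convex hull of finitely many points of $\operatorname{rel\,int}F(\theta^*)$. Since $X(\theta)$ is convex, eventually $K_t\subset X(\theta)$. Hence

$$\gamma(\theta)=2\inf\{t>0:K_t\subset X(\theta)\}$$

is finite on some $S\cap N(\theta^*)$, tends to zero, and satisfies $K_{\gamma(\theta)}\subset X(\theta)$. Extend it by zero to the rest of $I$.

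(iii) ⇒ (ii). Each relative interior point of $F(\theta^*)$ belongs to $K_t$ for all small $t\ge0$.

Finally, if $\theta\in Z(\theta^*)$ and $x\in F(\theta^*)$, then $y=x$ solves all the systems in (T). So $\theta^*\in Z(\theta^*)\subset Y(\theta^*)\subset Y_\gamma(\theta^*)$. ■

Even with the zero gauge, the gain can be as large as possible.

2.3. Example. Let $I=[0,\tfrac12]$, $\theta^*=0$ and

$$f^1=\theta(1+x_1)-x_2,\qquad f^2=x_2-\theta(3-x_1),\qquad f^3=-x_1,\qquad f^4=x_1-1 .$$

Then $F(0)=[0,1]\times\{0\}$. For $\theta>0$ the point $(\tfrac12,2\theta)$ satisfies all constraints strictly. So $F^=(\theta)=\mathbb R^2$, $\mathscr Q(\theta)=\{1,2\}$ and $r(\theta)=1$. Since $f^1(\cdot,\theta)>0$ on $F(0)$,

$$Z(0)=R_4(0)=\{0\}.$$

On the other hand, $(x_1,2\theta)$ satisfies both released constraints whenever $x_1\le1$. With $U=B\cap L^\perp$ we get $Y(0)=I$. ■

When the dimension does not jump, the released constraints can be examined one by one. This gives a necessary and sufficient version of [9, Theorem 2.4] that needs neither interior points nor lower semicontinuity of $F^=$.

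2.4. **Corollary.** *Let $\theta^*\in S\subset I$, and suppose that $\dim F(\theta)\le\dim F(\theta^*)$ on $S$. Then $S$ is a region of stability if, and only if, for each $x\in\operatorname{rel\,int}F(\theta^*)$ and all $\theta\in S$ sufficiently close to $\theta^*$, the set $D(x,\theta)$ is a single point $y$ and*

$$f^i(y,\theta)\le0,\qquad i\in\mathscr Q(\theta).$$

Proof. Apply Theorem 2.1 and (2.2) with $r(\theta)=0$. ■

In Semple's counterexample [9, Example 2.3], the point over $x=(0,x_2)$ is $y=(\theta,x_2)$, and $f^2(y,\theta)=\theta(1-x_2)$ is positive for $\theta>0$, $x_2<1$. The set $R_4(\theta^*)$ misses this instability because it evaluates $f^2$ at $x$ instead of $y$.

There is also a version of the theorem that does not refer to $\mathscr P^=(\theta)$ or $F^=(\theta)$ at perturbed inputs.

2.5. **Corollary.** *Let $\theta^*\in S\subset I$, and let $c$ be the codimension of $F(\theta^*)$. Then $S$ is a region of stability if, and only if,*

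$$\operatorname{dist}(x,F_J(\theta))\to0\quad\text{as }\theta\to\theta^*,\ \theta\in S,$$

*for every $x\in F(\theta^*)$ and every $J\subset\mathscr P^=(\theta^*)$ with $\operatorname{card}J\le c+1$.*

Proof. Necessity follows from $F(\theta)\subset F_J(\theta)$. Conversely, let $x\in\operatorname{rel\,int}F(\theta^*)$. As in the proof of (i) ⇒ (ii), each of these sets $F_J(\theta)$ eventually meets $x+U$. Helly's theorem in the $c$-dimensional flat $x+L^\perp$ gives $y(\theta)\in x+U$ satisfying (2.3). The argument following (2.3) applies unchanged. ■

## 3. THE NUMBER OF CONSTRAINTS IN THE TEST

Corollary 2.5 uses subsystems of at most

$$h=\min\{\operatorname{card}\mathscr P^=(\theta^*),\ c+1\}$$

constraints. This number is exact for *every* unperturbed program that violates Slater's condition and has more than one feasible point.

3.1. **Theorem.** *Let $g^i:\mathbb R^n\to\mathbb R$, $i\in\mathscr P$, be convex. Suppose that the system $g^i\le0$, $i\in\mathscr P$, has more than one solution and violates Slater's condition. Then there is a convex model with $I=[0,1]$, $\theta^*=0$ and $f^i(\cdot,0)=g^i$, which has the following properties.*

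(i) *Slater's condition holds at each $\theta=1/k$, $k=1,2,\dots$. In particular, $F^=(1/k)=\mathbb R^n$ and $r(1/k)=c$.*

(ii) *If $J\subset\mathscr P^=(0)$, $\operatorname{card}J<h$ and $x\in F(0)\cap kB$, then $F_J(1/k)$ meets $x+(k^{-1}B\cap L^\perp)$.*

(iii) *The set $\{0,1,\tfrac12,\tfrac13,\dots\}$ is not a region of stability.*

*If the $g^i$ are affine, the constraints of the model can be chosen affine in $x$.*

Proof. We may assume that $0\in\operatorname{rel\,int}F(0)$. Write $\mathscr E=\mathscr P^=(0)$, which is nonempty. By Lemma 1.2(ii), the function $\max_{i\in\mathscr E}g^i$ attains its minimum, zero, at the origin. So there are subgradients $a_i\in\partial g^i(0)$ with

$$0\in\operatorname{conv}\{a_i:i\in\mathscr E\}.$$

Each $a_i$ lies in $L^\perp$, because $g^i$ vanishes near the origin in $L$.

Fix $k$. Choose $b_i\in L^\perp$ with $\|b_i-a_i\|\le1/k$ so that $\operatorname{conv}\{b_i:i\in\mathscr E\}$ has the largest possible dimension, which is $h-1$. This polytope contains a point of norm at most $1/k$. The convex hulls of fewer than $h$ of the $b_i$ have smaller dimension. Hence the polytope contains a point $b$, with $\|b\|<2/k$, that lies in none of them.

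Put $a_i^k=b_i-b$. Then $0\in\operatorname{conv}\{a_i^k:i\in\mathscr E\}$. By separation, for each $J\subset\mathscr E$ with $\operatorname{card}J<h$ there is a $w_J\in L^\perp$ such that

$$(a_i^k)^{T}w_J\le-1,\qquad i\in J .$$

Choose $\beta_k\in(0,1/k]$ so small that, for all these $J$,

$$\|k\beta_kw_J\|\le1/k,\qquad g^i(x+k\beta_kw_J)\le1/k\quad\text{for }x\in F(0)\cap kB,\ i\in\mathscr E .$$

Take a unit vector $e\in L$, independent of $k$, and define

$$l_i^k(x)=(a_i^k+\beta_ke)^{T}x,\qquad f^i(x,1/k)=\max\{g^i(x)-1/k,\ l_i^k(x)\},\qquad i\in\mathscr E .$$

If $g^i$ is affine, take $f^i(\cdot,1/k)=l_i^k$ instead. Leave the constraints outside $\mathscr E$ unperturbed.

Since $a_i^{T}x\le g^i(x)$, with equality in the affine case, $f^i(\cdot,1/k)\to g^i$ uniformly on bounded sets. Interpolating linearly in $\theta$ between the points $1/k$, and extending constantly outside $[0,1]$, we obtain a convex model.

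For small $t>0$ the point $-te$ satisfies all constraints strictly at $\theta=1/k$, which proves (i). The point $x+k\beta_kw_J$ proves (ii). Finally, a convex combination of the $l_i^k$ equals $\beta_ke^{T}x$. Hence $F(1/k)\subset\{x:e^{T}x\le0\}$, whereas $te\in F(0)$ for small $t>0$. This proves (iii). ■

When $\operatorname{card}\mathscr P^=(0)>c$, we have $h=r(1/k)+1$. So the number $r(\theta)+1$ in (T) cannot be replaced by $r(\theta)$, whatever its value, even for linear models.

## 4. THE RATE OF STABILITY

Let $K\subset F(\theta^*)$ be compact and convex, and suppose that

$$A\cap(x^0+\rho B)\subset K\subset x^0+\sigma B,\qquad x^0\in K,\quad 0<\rho\le\sigma. \tag{4.1}$$

If $F(\theta^*)$ is bounded, one can take $K=F(\theta^*)$. We compare

$$e(\theta)=\max_{x\in K}\operatorname{dist}(x,F(\theta))$$

with the corresponding quantity for small subsystems,

$$\varepsilon(\theta)=\max\big\{\operatorname{dist}(x,F^=(\theta)\cap F_J(\theta)):\ x\in K,\ J\subset\mathscr P^<(\theta),\ \operatorname{card}J\le r(\theta)+1\big\}.$$

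All constraints in $\mathscr P^<(\theta)$ are admitted here, since those that are not released can affect the rate.

4.1. **Theorem.** *Let $(P,\theta)$ be a convex model and let $K$ satisfy* (4.1). *For every $\theta\in I$ with $\varepsilon(\theta)<\rho$,*

$$\varepsilon(\theta)\le e(\theta)\le\frac{\sigma}{\rho}\,\varepsilon(\theta).$$

Proof. The first inequality holds because $F(\theta)\subset F^=(\theta)\cap F_J(\theta)$.

Put $\varepsilon=\varepsilon(\theta)$ and $r=r(\theta)$. Taking $J=\emptyset$, we see that the flat $\pi(\operatorname{aff}F(\theta))$ comes within $\varepsilon<\rho$ of every point of $A\cap(x^0+\rho B)$. No proper subflat of $A$ does this. Hence (2.2) holds.

Let $\mathscr C$ be the family consisting of $F^=(\theta)$ and the sets $F^=(\theta)\cap F_{\{i\}}(\theta)$, $i\in\mathscr P^<(\theta)$. Its intersection is $F(\theta)$. By Lemma 2.2, for each $x\in K$,

$$\text{any }r+1\text{ or fewer members of }\mathscr C\text{ have a common point in }E_x. \tag{4.2}$$

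Apply this first with $x=x^0$. Helly's theorem in the flat (2.2) gives $y^0\in F(\theta)$ with $\pi y^0=x^0$.

Now let $x\in K$ be arbitrary. The flat

$$W=\{y\in\operatorname{aff}F(\theta):\pi y\in\operatorname{aff}\{x^0,x\}\}$$

has dimension at most $r+1$. It contains $y^0$ and all the points furnished by (4.2). Consider the sets $C\cap W$, $C\in\mathscr C$, together with $E_x\cap W$, and select at most $r+2$ of them. If $E_x\cap W$ is selected, the chosen sets intersect by (4.2). Otherwise they all contain $y^0$.

A second application of Helly's theorem gives a point $y=x+t(x-x^0)+w$ in $F(\theta)\cap E_x$. Finally,

$$\|y-x\|^2\le\sigma^2t^2+\|w\|^2\le(\sigma/\rho)^2\varepsilon^2 .\qquad ■$$

The constant is independent of $n$, $m$ and the constraint functions. In particular, for every $\alpha>0$, the estimate $e(\theta)=O(\|\theta-\theta^*\|^\alpha)$ as $\theta\to\theta^*$ in $S$ is equivalent to the same estimate for $\varepsilon(\theta)$. The constant is best possible for every value of $\sigma/\rho$.

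4.2. Example. In $\mathbb R^2$ take the two constraints

$$\frac{\rho}{\sigma}\,x_1\pm\sqrt{1-\frac{\rho^2}{\sigma^2}}\;x_2-\rho+\theta\le0,\qquad 0\le\theta<\rho .$$

Let $\theta^*=0$, $x^0=0$ and $K=\operatorname{conv}(\rho B\cup\{(\sigma,0)\})$. Then $r(\theta)=0$ and $\varepsilon(\theta)=\theta$. Adding the constraints shows that $x_1\le\sigma-\theta\sigma/\rho$ on $F(\theta)$. Hence $e(\theta)=(\sigma/\rho)\,\varepsilon(\theta)$. ■

## 5. A FINITE TEST FOR LINEAR MODELS

In this section and the next, $I=[0,1]$, $\theta^*=0$ and $F(0)\ne\emptyset$. The constraints are affine in the decision variables, with coefficients that are integer polynomials in $\theta$. We call such a model *linear*, and we call it *stable* if $I$ is a region of stability. The phrase "for small $\theta$" means "for all sufficiently small $\theta>0$".

As in Jeroslow's asymptotic linear programming [11], we use the fact that a rational function has constant sign for small $\theta$. By Farkas' lemma and Cramer's rule, the signs of the minors of the augmented coefficient matrix determine the consistency of the constraints, the set $\mathscr P^=(\theta)$ and $\dim F(\theta)$. So $\mathscr Q=\mathscr Q(\theta)$ and $r=r(\theta)$ are constant for small $\theta$.

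After a rational affine change of variables, independent of $\theta$, write the decision variable as $(x,y)\in\mathbb R^d\times\mathbb R^c$ with

$$F(0)=K\times\{0\}.$$

Here $K$ is a polyhedron with nonempty interior in $\mathbb R^d$, defined by the constraints in $\mathscr P^<(0)$. The first requirement is:

**(L1)** For small $\theta$, the flat $F^=(\theta)$ projects onto the whole $x$-space.

Equivalently, $F(\theta)\ne\emptyset$, and in an independent system of equations for $F^=(\theta)$ the coefficient matrix of $y$ has full row rank. This rank is then $c-r$.

Assume (L1). Choose a column basis of that matrix and split $y=(w,z)$ into basic and nonbasic variables, with $z\in\mathbb R^r$. Then $F^=(\theta)$ is given by

$$w=v(x,\theta)+\Lambda(\theta)z, \tag{5.1}$$

where $v$ is affine in $x$ and all coefficients are rational functions of $\theta$.

We choose the basis so that $\Lambda$ is bounded for small $\theta$. This is possible: if an entry of $\Lambda$ has a pole at $0$, exchanging the two corresponding columns lowers the order of vanishing of the basis determinant at $0$. As this determinant is a nonzero polynomial, the exchanges terminate. (Related reductions of singularly perturbed equations are used in [14].) The second requirement is:

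**(L2)** The coefficients of $v(\cdot,\theta)$ tend to zero as $\theta\downarrow0$.

Substituting (5.1), write the released constraints as

$$g_i(x,\theta)+a_i(\theta)^{T}z\le0,\qquad i\in\mathscr Q .$$

Consider the pairs $J\subset\mathscr Q$, $T\subset\{1,\dots,r\}$ with $\operatorname{card}J=\operatorname{card}T+1$. If $q=\operatorname{card}\mathscr Q$, their number is

$$\sum_{t=0}^{r}\binom{q}{t+1}\binom{r}{t}=\binom{q+r}{r+1}\le m^{r+1}. \tag{5.2}$$

Call a pair *admissible* if, for small $\theta$, the square system

$$\sum_{i\in J}u_i=1,\qquad\sum_{i\in J}u_i\,a_{ij}(\theta)=0,\quad j\in T, \tag{5.3}$$

has a unique solution $u(\theta)$ and this solution is nonnegative. For an admissible pair put

$$\lambda_{J,T}(x,\theta)=\sum_{i\in J}u_i(\theta)g_i(x,\theta)-\Big\|\sum_{i\in J}u_i(\theta)a_i(\theta)\Big\|_1 .$$

For small $\theta$ this is an affine function of $x$ with coefficients rational in $\theta$. If it vanishes identically, let $l_{J,T}=0$. Otherwise let $l_{J,T}$ be the nonzero affine function such that

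$$\lambda_{J,T}(x,\theta)=\theta^{k}\big(l_{J,T}(x)+O(\theta)\big)$$

for some integer $k$ and each fixed $x$. The last requirement is:

**(L3)** $l_{J,T}\le0$ on $K$ for every admissible pair $(J,T)$.

Each of these inequalities is checked by one linear program over the unperturbed feasible set.

5.1. **Theorem.** *A linear model, as defined in this section, is stable if, and only if,* (L1), (L2) *and* (L3) *hold.*

Proof. Suppose that the model is stable. Then (L1) follows from (2.2). Let $x\in\operatorname{int}K$. Theorem 2.1 holds with an arbitrarily small $U$, so (5.1) has solutions with $(w,z)\to0$ as $\theta\downarrow 0$. Since $\Lambda$ is bounded, $v(x,\theta)\to0$. This gives (L2).

It remains to show that, under (L1) and (L2), stability is equivalent to (L3). Take

$$U=[-\kappa,\kappa]^{c-r}\times[-1,1]^r$$

with $\kappa$ large. For fixed $x$ and small $\theta$, the cross-section at $(x,0)$ is then parametrized by $z\in[-1,1]^r$. If $\mathscr Q=\emptyset$, both (T) and (L3) hold. So let $\mathscr Q\neq\emptyset$.

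By Helly's theorem, $(x,0)$ passes (T) exactly when the number

$$\min_{z\in[-1,1]^r}\ \max_{i\in\mathscr Q}\,(g_i+a_i^{T}z)=\max_{u\in\Delta}\Big(\sum_i u_ig_i-\Big\|\sum_iu_ia_i\Big\|_1\Big) \tag{5.4}$$

is nonpositive. Here $\Delta$ is the unit simplex in $\mathbb R^{\mathscr Q}$, and the equality is the minimax theorem.

The equations $\sum_iu_ia_{ij}=0$, $j=1,\dots,r$, cut $\Delta$ into polytopes, on each of which the function maximized in (5.4) is affine. So the maximum is attained at a vertex of one of them. A vertex with support $J$ is the unique solution of (5.3) for some $T$. There are finitely many pairs, and all the signs involved are constant for small $\theta$. Hence, for small $\theta$, the number (5.4) is the maximum of $\lambda_{J,T}(x,\theta)$ over the admissible pairs.

By Theorem 2.1, the model is therefore stable exactly when, for every admissible pair and every $x\in\operatorname{int}K$,

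$$\lambda_{J,T}(x,\theta)\le0\quad\text{for small }\theta. \tag{5.5}$$

Clearly (5.5) implies $l_{J,T}\le0$ on $\operatorname{int}K$, and hence on $K$. Conversely, a nonzero affine function that is nonpositive on $K$ is negative on $\operatorname{int}K$. So (L3) implies (5.5). ■

## 6. THE COMPLEXITY OF STABILITY

For linear programs depending polynomially on one parameter, local consistency can be decided in polynomial time [4]. Optimizing the value over a whole parameter interval is NP-hard [3]. We show that the local question of stability is already hard, and that its difficulty is governed by $r$.

Polynomials are given by their full lists of coefficients. Let $s$ be the sum of $n$, $\operatorname{card}\mathscr P^<(0)$, $\lceil\log_2 m\rceil$, the largest degree in $\theta$, and the largest bit length of a coefficient.

The *strong exponential time hypothesis* (SETH, see [10]) asserts that for every $\eta>0$ there is an $\ell$ such that $\ell$-SAT in $\nu$ variables cannot be solved in time $O(2^{(1-\eta)\nu})$.

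6.1. **Theorem.** *For the linear models of Section 5 the following statements hold.*

(i) *Stability can be decided in time $m^{r+1}s^{O(1)}$.*

(ii) *Deciding stability is coNP-complete. This remains true if the coefficients are affine in $\theta$, $F(0)$ is bounded, and Slater's condition holds for every $\theta>0$.*

(iii) *Assume SETH, and fix $r\ge1$ and $0<\delta\le1$. Then stability of the models with dimension jump $r$ cannot be decided in time $m^{r+1-\delta}s^{O(1)}$, even under the restrictions in* (ii).

Proof. (i) The minors of the augmented coefficient matrix have order at most $n+1$. They are integer polynomials whose degrees and coefficient lengths are $s^{O(1)}$. By Cauchy's bound on roots, the nonzero ones have no root in $(0,\theta_0]$, for a computable $\theta_0=2^{-s^{O(1)}}$. So consistency and $\mathscr P^=(\theta)$ for small $\theta$ can be read off at $\theta_0$.

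The ellipsoid method decides whether a rational polyhedron is empty and, if it is not, finds a relative interior point. Its running time and its number of separation queries are polynomial in the dimension and the length of a single inequality [8, Chapter 6]. Here one query costs $ms^{O(1)}$. The constraints active at a relative interior point form $\mathscr P^=(\theta)$. Thus $\mathscr P^=(0)$, $\mathscr P^=(\theta_0)$ and independent subsystems of the corresponding equations are found in time $ms^{O(1)}$.

The basis in (5.1) is reached after at most $s^2$ exchanges. All rational functions in Section 5 are computed from determinants of order $O(s)$ with polynomial entries of size $s^{O(1)}$. Hence (L1) and (L2) are checked in time $ms^{O(1)}$. Each pair $(J,T)$ then costs $s^{O(1)}$, including its linear program, which has at most $s$ constraints. Now use (5.2).

This also shows that the problem is in coNP. If (L1) and (L2) hold, a pair violating (L3) certifies instability.

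(ii), (iii) We combine two known ideas: the hardness of polyhedral containment [7], and the splitting of Boolean variables into groups [18].

Take a formula in conjunctive normal form with $\nu\ge2$ variables and $\mu\ge1$ clauses. Split the variables into $k\ge2$ groups of size at most $\lceil\nu/k\rceil$. For an assignment $\alpha$ of the $i$-th group, let $C(i,\alpha)$ be the set of clauses containing a literal that $\alpha$ makes true.

The decision variables are $x_{ij}$ ($i\le k$, $j\le\mu$) and $y_1,\dots,y_{k-1}$. Write $y_k=-(y_1+\dots+y_{k-1})$. The constraints are

$$x_{ij}\ge0,\qquad\sum_{i=1}^kx_{ij}\le1, \tag{6.1}$$

$$\theta\Big(2k\sum_{j\in C(i,\alpha)}x_{ij}-(2\mu-1)\Big)\le y_i\qquad\text{for all }i,\ \alpha. \tag{6.2}$$

Let $K$ be the polytope (6.1). Then $F(0)=K\times\{0\}$. For $\theta>0$, small positive $x_{ij}$ and $y=0$ satisfy all constraints strictly. So $r=k-1$. Put

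$$\varphi(x)=\sum_{i=1}^k\ \max_\alpha\sum_{j\in C(i,\alpha)}x_{ij}.$$

For $\theta>0$ and $x\in K$, the system (6.2) has a solution $y$ exactly when $\varphi(x)\le\mu-\tfrac12$. In that case one can take for $y$ a fixed vector multiplied by $\theta$. The set $\{x\in K:\varphi(x)\le\mu-\frac12\}$ is closed and independent of $\theta$. Therefore the model is stable exactly when $\max_K\varphi\le\mu-\tfrac12$.

For a fixed assignment $(\alpha_1,\dots,\alpha_k)$, the maximum of $\sum_i\sum_{j\in C(i,\alpha_i)}x_{ij}$ over $K$ is the number of clauses that it satisfies. So the model is stable if, and only if, the formula is unsatisfiable.

With $k=\nu$ the construction has polynomial size, which proves (ii). With $k=r+1$ fixed, we have

$$m\le k\,2^{\lceil\nu/k\rceil}+(k+1)\mu,\qquad s=(\nu+\mu)^{O(1)}.$$

An algorithm as in (iii) would then decide satisfiability in time $2^{(1-\delta/k)\nu}(\nu+\mu)^{O(1)}$, contrary to SETH. ■

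## 7. COMPARISON WITH KNOWN REGIONS OF STABILITY

The inclusion $Z(\theta^*)\subset Y(\theta^*)$ yields [9, Theorem 2.1], and with it the regions $M(\theta^*)$ and $V(\theta^*)$ listed there.

Suppose next that $\operatorname{dist}(x,F^=(\theta))\to0$ for each $x\in F(\theta^*)$. This holds, in particular, if $F^=$ is lower semicontinuous at $\theta^*$. By Lemma 2.2, the cross-section at each relative interior point of $F(\theta^*)$ is then eventually nonempty. There are two consequences.

(a) On $R_2(\theta^*)=\{\theta\in I:F^=(\theta)\subset F_{\mathscr Q(\theta)}(\theta)\}$, every point of the cross-section solves the systems in (T). This gives the region of Semple and Zlobec [17].

(b) If $F(\theta^*)$ has interior points, then $U=\{0\}$ and the cross-section is $\{x\}$. On $R_4(\theta^*)$ this point solves the systems in (T), which gives [9, Theorem 2.4]. In this full-dimensional case our argument reduces to the familiar fact that convergent convex sets eventually contain each interior point of their limit [16, Chapter 4].

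The later literature [19] uses the mapping $F^=_*(\theta)=F_{\mathscr P^=(\theta^*)}(\theta)$ and assumes either its lower semicontinuity or the inclusion $F(\theta^*)\subset F^=_*(\theta)$. Both assumptions immediately imply the condition of Corollary 2.5. Neither holds in Example 2.3, where $F^=_*(0)$ is the $x_1$-axis, while for $\theta>0$ the set $F^=_*(\theta)$ lies in $\{x_1\le1\}$ and misses $F(0)$.

In the same example, the gradients of $f^1$ and $f^2$ are positively dependent at $\theta=0$ and independent for $\theta>0$. So the constant rank and constant positive dependence conditions of [5, 13] fail there as well.

Finally, the gauge in Theorem 2.1 cannot be dispensed with. In general there is no largest region of stability, even locally, and no countable list of regions is complete.

7.1. Example. Let $I=\mathbb R^2_+$ and $\theta^*=0$, and take the constraints

$$0\le x\le1,\qquad\theta_1x-\theta_2\le0 .$$

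Let $S_1,S_2,\dots$ be any regions of stability. On the ray $\theta_2=(1-1/j)\theta_1$, $\theta_1>0$, we have $F(\theta)=[0,1-1/j]$, whereas $F(0)=[0,1]$. So the points of this ray near the origin lie outside $S_1\cup\dots\cup S_j$. Choose such a point $\theta^j$ with $\|\theta^j\|\le1/j$. Then

$$S=\{0\}\cup\{\theta^j:j\ge1\}$$

is a region of stability that has only finitely many points in each $S_k$. It is therefore not contained in any $S_k$ near $\theta^*$. By Theorem 2.1 it is, near $\theta^*$, contained in some $Y_\gamma(\theta^*)$. ■
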